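\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{{\bf R}}

\begin{document}
\title{Social Welfare Functions that Depend on Few Irrelevant
Alternatives Are Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Tamuz showed that a social welfare function on weak orders
satisfies Independence of Irrelevant Alternatives (IIA) exactly when it
is a hierarchy of fixed orders (``clerics''), dictators, and rules on
two alternatives. We show that a hierarchical structure is forced by a
much weaker assumption. Suppose that there are $k$ alternatives, that
the outcome is always a weak order, and that the ranking of each pair
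depends only on the preferences over that pair and a fixed set of at
most $r$ other alternatives. This set may differ from pair to pair.
Then each alternative can be given an adaptively compiled \emph{file}
of $O((r+2)^8\log k)$ alternatives, so that the function is exactly a
hierarchy in which clerics sort the files and dictators rank
alternatives named in them. No Pareto or symmetry condition is needed,
and the bound does not depend on the number of voters. The factor
$\log k$ is necessary already for $r=2$.

For $k\geq 6r+7$ we also characterize completely the functions of this
kind that satisfy Pareto indifference: they are the hierarchies that
grade all alternatives against one common set of at most $r$ benchmarks.

The main step concerns any weak order on $k$ objects that varies over a
finite product space. If each pairwise comparison depends on at most $d$
coordinates, then the order has a utility representation computed by
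decision trees of depth $O(d^8\log k)$.
\end{abstract}

\section{Introduction}

\subsection{Arrow's Model and Hierarchies}
A social welfare function (SWF) turns the voters' rankings of a set of
alternatives into a single ranking, with ties allowed throughout. It
satisfies IIA if the social ranking of $x$ and $y$ is determined by the
individual rankings of $x$ and $y$. Arrow~\cite{Arrow} proved that IIA
and the Weak Pareto Principle force a dictator, and Wilson~\cite{Wilson}
found what remains of this conclusion when the Pareto condition is
dropped.

Mossel and Tamuz~\cite{MT} determined all the SWFs that satisfy IIA. A
fixed order, the cleric, splits the alternatives into tiers. A tier of
three or more alternatives is either tied or handed to a dictator, and
the dictator's ties are passed to another function of the same kind.
They read this as a statement about organizations: one that decides
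rationally, and one pair at a time, must have a chain of command.

\subsection{What if a Few Other Alternatives Matter?}
As Mossel and Tamuz point out, an organization has no particular reason
to obey IIA. In comparing two proposals it may want to know how each
compares with the status quo, or what is thought of some related
proposal. It is therefore natural to ask whether hierarchy comes from
IIA itself, or only from the fact that each decision uses little
information.

We call an SWF \emph{$r$-independent} if each pair has a set of at most
$r$ further alternatives, such that the preferences over the pair and
this set determine the ranking of the pair. The sets are fixed in
advance, but no relation between the sets of different pairs is assumed.
IIA is the case $r=0$. When $r>0$, the comparisons that involve a given
alternative may together depend on every other alternative.

\subsection{Earlier Work}
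Blau~\cite{Blau} showed that some apparent weakenings of IIA are
equivalent to it. The work closest to our setting is that of Campbell
and Kelly~\cite{CK00}, who studied the set of alternatives relevant to
each pair under the Pareto condition. They showed that even a small
relaxation of IIA admits many non-dictatorial rules, among them rules
that layer the alternatives by comparison with a fixed one.
In~\cite{CK07} they showed that a very weak independence condition still
prevents a non-dictatorial Paretian rule from being anonymous or
neutral. Fleurbaey, Suzumura and Tadenuma~\cite{FST} study related
questions in economic environments. We know of no earlier structure
theorem for all $r$-independent SWFs with $r>0$.

The quantitative Arrow theorems~\cite{Kalai,Mossel,Keller} relax the
axioms in another direction. They allow an axiom to fail on a small
fraction of the configurations, and their conclusions are approximate.
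An $r$-independent function can violate IIA very often, and our
conclusions are exact.

\subsection{Hierarchy without IIA}
We prove that every $r$-independent SWF on $k$ alternatives works as
follows. For each alternative $x$ a file is compiled, by inspecting the
preferences over $O((r+2)^8\log k)$ alternatives. The same file serves in
all the comparisons of $x$. A cleric sorts the files into tiers. Within
a tier a dictator ranks the files according to an alternative named in
each, and the dictator's ties are passed down the hierarchy. The size of
the files does not depend on the number of voters, and for each fixed
$r\geq2$ the order $\log k$ is best possible.

The result is informative when $k$ is large compared with $r$. It is a
necessary condition and not an equivalence, since a hierarchy with
short files need not be $r$-independent. Under Pareto indifference, and
for $k\geq 6r+7$, we do obtain an equivalence. In that case there is one
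set of at most $r$ benchmarks, and the clerics see only how each
alternative is graded against them. Grading on a common scale has been
advocated as a way around Arrow's theorem~\cite{BL}. Under these
assumptions it is the only addition to dictatorship that is possible.

\subsubsection{Organizations Run by Committees}
Most of the work goes into a theorem that does not mention voters'
preferences. Suppose that each member of an organization submits a
report from some finite set, and that each pair of alternatives is
assigned to a committee of at most $d$ members, whose reports decide it.
Suppose also that the decisions form a weak order for every combination
of reports. We show that each alternative can then be given a numerical
score by consulting $O(d^8\log k)$ members, one after another, so that
every committee's decision agrees with the scores.

This is reminiscent of the theorems that Borel linear orders~\cite{HMS}
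and linear orders definable in o-minimal structures~\cite{Ram} embed in
lexicographic orders. Here the committees are arbitrary and the bound
has to be uniform, and the proof is different.

\section{Definitions}
We follow the notation of~\cite{MT}.
\begin{itemize}
\item $S$ is a finite set of $k\geq2$ alternatives, and
  $V=\{1,\ldots,N\}$ is the set of voters.
\item $\Pi_S$ is the set of weak orders on $S$, that is, of complete
  transitive relations. For $R\in\Pi_S$ we write $x\leq_Ry$, $x<_Ry$ and
  $x=_Ry$.
\item A configuration is an element $\bR\in\Pi_S^V$, and an SWF is a
  function $f:\Pi_S^V\to\Pi_S$.
\item $f$ satisfies the {\bf Weak Pareto Principle (WPP)} if
  $x<_{f(\bR)}y$ whenever all voters have $x<y$. It satisfies {\bf
  Pareto indifference} if $x=_{f(\bR)}y$ whenever all voters tie $x$
  and $y$.
\end{itemize}

\begin{definition}
An SWF $f$ is {\bf $r$-independent} if for every pair $\{x,y\}$ there is
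a set $E(x,y)\subseteq S\setminus\{x,y\}$ of size at most $r$, such that
the relation between $x$ and $y$ in $f(\bR)$ depends only on the
restriction of $\bR$ to $\{x,y\}\cup E(x,y)$.
\end{definition}

\begin{definition}
A {\bf filing procedure} of size $m$ takes an alternative $x$ and a
configuration $\bR$, and lists at most $m$ distinct alternatives, one at
a time. The next alternative, or the decision to stop, is determined by
$x$ and by the restriction of $\bR$ to the alternatives already listed.
The {\bf file} of $x$ consists of the name $x$, the list, and the
restriction of $\bR$ to the list.
\end{definition}

\begin{definition}\label{def:hier}
A {\bf hierarchy} on a set $\Phi$ of files is built in finitely many
steps from the following.
\begin{enumerate}
\item The {\bf null} hierarchy ties all files.
\item A {\bf clerical} hierarchy consists of a fixed weak order on
  $\Phi$, the cleric, and a hierarchy on each of its equivalence
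  classes. Files in different classes are ranked by the cleric, and
  files in one class by the hierarchy of that class.
\item A {\bf dictatorial} hierarchy consists of a voter $i$, a direction
  (direct or reversed), a {\bf proxy} for each file in $\Phi$, chosen
  from its list, and a further hierarchy on $\Phi$. Two files are ranked
  as $i$ ranks their proxies, in the given direction. If $i$ ties the
  proxies, the pair is deferred to the further hierarchy.
\end{enumerate}
An SWF is {\bf hierarchical with files of size $m$} if there are a filing
procedure of size $m$ and a hierarchy on its possible files, such that
in every configuration the alternatives are ranked as their files are.
\end{definition}
By induction, a hierarchy always produces a weak order. Its verdict on
two alternatives depends only on their files and on the preferences over
the union of the two lists.

\begin{definition}
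Let $B\subseteq S$. The {\bf grade} of $x$ in $\bR$ consists of the
restriction of $\bR$ to $B$ and, for each voter and each $b\in B$, the
information whether that voter ranks $x$ below, level with, or above
$b$. It does not include the name $x$. An SWF is {\bf graded with
benchmarks $B$} if it is given by a hierarchy in which grades take the
place of files and each alternative is its own proxy.
\end{definition}

\section{The Theorems}
We use the following result, which is Theorem 3 of~\cite{Wilson}.
\begin{theorem}[Wilson]\label{thm:wilson}
Let an SWF on at least three alternatives satisfy IIA, and suppose that
for all $x,y$ some configuration gives $x\leq y$. Then either it always
ties all alternatives, or there is a voter whose strict preferences it
always follows, or there is one whose strict preferences it always
reverses.
\end{theorem}
The characterization in~\cite{MT} implies that an SWF satisfying IIA is
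hierarchical with files of size two. The file of $x$ lists $x$ and, if
$x$ ends up in a tier of size two, its partner. The next examples show
why more general hierarchies are needed when $r>0$.

\begin{example}
Fix an alternative $b$. Rank the alternatives by the number of voters
who prefer them to $b$, and let voter $1$ break ties. This SWF is
$1$-independent, satisfies WPP, and has no dictator when $N\geq3$. It is
graded with the benchmark $b$.
\end{example}
\begin{example}
Fix a map $\sigma:S\to S$, and rank $x$ and $y$ as voter $1$ ranks
$\sigma(x)$ and $\sigma(y)$. This SWF is $2$-independent, and $\sigma(x)$
is the proxy of $x$.
\end{example}

Every SWF is hierarchical with files of size $k$, since a cleric who
reads the whole configuration can do anything. The content of the main
theorem is thus the size of the files. Below, $C$ denotes an absolute
constant, which we have not tried to make small.

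\begin{theorem}\label{thm:main}
Every $r$-independent SWF on $k$ alternatives, with any number of
voters, is hierarchical with files of size at most $C(r+2)^8\log k$.
\end{theorem}

The theorem on committees is the following. A decision tree reads one
variable at a time, learning its whole value, and its depth is the
largest number of variables that it reads on any input.

\begin{theorem}\label{thm:score}
Let $\Omega$ be a finite product of nonempty finite sets, and let
$\leq_\omega$ be a weak order on $S$ for each $\omega\in\Omega$. Suppose
that for all $x,y$ the relation between $x$ and $y$ depends only on a set
$D(x,y)$ of at most $d$ variables, where $d\geq1$. Then there are
functions $\kappa_x:\Omega\to\R$, each computed by a decision tree of
depth at most $Cd^8\log k$, such that
\[
x\leq_\omega y\iff\kappa_x(\omega)\leq\kappa_y(\omega)
\qquad\text{for all }x,y,\omega.
\]
\end{theorem}

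With a Pareto condition, the sets of different pairs can be replaced by
a single set.

\begin{theorem}\label{thm:pi}
Let $k\geq6r+7$. An SWF is $r$-independent and satisfies Pareto
indifference if and only if it is graded with at most $r$ benchmarks.
\end{theorem}

\begin{theorem}\label{thm:wpp}
Let $k\geq6r+7$, and let $f$ be $r$-independent and satisfy WPP. Then
there are a set $B$ of at most $r$ benchmarks, a cleric on the grades,
and a voter for each class of the cleric, with the following property.
Suppose that no voter ties $x$ with $y$, or either of them with a member
of $B$. Then $f$ ranks $x$ and $y$ by the cleric if their grades are in
different classes, and as the voter of their class does otherwise.
\end{theorem}

We prove Theorem~\ref{thm:score} first, deduce Theorem~\ref{thm:main}
from it, and then turn to the Pareto conditions.

\subsection{Small Committees $\implies$ Scores}
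We would like to locate an alternative by repeated subdivision, halving
at each stage the number of alternatives that can share an interval with
it. The difficulty is that an alternative near a dividing point may need
many variables to learn on which side it lies. We therefore let the
dividing points be blurred, and sharpen them a little at each stage. An
alternative will lie in at most two intervals at a time, and so each
stage will have a bounded cost.

Put $D(x,x)=\emptyset$ and
\[
\eta=10^{-4},\qquad\beta=40\eta,\qquad h=d^2/\eta,\qquad\lambda=9h^2/\eta.
\]
A \emph{context} is a subset of $\Omega$ obtained by fixing some
variables. To \emph{read} variables is to pass to the smaller context
given by their values. Within a context, inputs are taken from that
context, and the fixed variables are deleted from every set of variables
under discussion. A \emph{position} is a pair $(x,\omega)$ of an
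alternative and an input. A set of positions \emph{involves} the
alternatives that occur in it.

\subsubsection{Surveys and Panels}
Let $\mu$ be a probability measure on $S$, and let $G(x)$, for $x\in S$,
be sets of at most $2h$ variables. Define
\begin{align*}
H(x)&=\{e:\ \mu\{z:e\in D(x,z)\}\geq\eta/d\},\\
F(x)&=G(x)\cup H(x),\\
P&=\{e:\ \mu\{z:e\in F(z)\}\geq\eta/(3h)\}.
\end{align*}
By counting, $|H(x)|\leq h$, $|F(x)|\leq3h$ and $|P|\leq\lambda$. A
\emph{survey} for $\mu$ and $G$ consists of reading $P$. In the resulting
context, the union bound gives, for every set $T$ of variables,
\begin{align}
\mu\{z:F(z)\cap T\neq\emptyset\}&\leq\eta&&\text{if }|T|\leq3h,
\label{eq:s1}\\
\mu\{z:D(x,z)\cap T\not\subseteq H(x)\}&\leq\eta&&\text{if }|T|\leq d.
\label{eq:s2}
\end{align}

We work in this context. A \emph{panel} is a set $Z\subseteq S$ with a
position $p_z=(z,\omega_z)$ for each $z\in Z$. Let $\omega[z]$ be the
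input equal to $\omega_z$ on $F(z)$ and to $\omega$ elsewhere. For
$p=(x,\omega)$ let
\[
L(p)=\{z\in Z:z<_{\omega[z]}x\},\qquad U(p)=\{z\in Z:x<_{\omega[z]}z\}.
\]
These sets are disjoint. We draw an arrow $(x,\omega)\to(y,\omega')$ if
there is an input $\theta$ that agrees with $\omega$ on $H(x)$ and with
$\omega'$ on $H(y)$, and has $x\leq_\theta y$. The arrows do not depend
on the panel, and $p\to p$ for every $p$.

\begin{lemma}\label{lem:panel}
For every panel the following hold.
\begin{enumerate}
\item[(a)] If $p\to q$ then $\mu(L(p)\setminus L(q))\leq\beta$ and
  $\mu(U(q)\setminus U(p))\leq\beta$.
\item[(b)] Let $p=(x,\omega)$ and $z\in Z$, with
  $F(z)\cap H(x)=\emptyset$. If $z\in L(p)$ then $p_z\to p$, and
  otherwise $p\to p_z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) is witnessed by $\theta=\omega[z]$. In (a) it is enough to treat
$L$, since we may reverse all the orders.

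We first claim that if $\omega$ and $\omega'$ agree on $H(x)$, then
$Y=L(x,\omega')\setminus L(x,\omega)$ has $\mu(Y)\leq18\eta$. Suppose not,
and draw $z_1,z_2,z_3$ independently from $\mu$ conditioned on $Y$. For
each of the three cyclic shifts $(z,z',z'')$ of $(z_1,z_2,z_3)$, consider
the six conditions
\begin{align*}
F(z)\cap F(z')&=\emptyset,& F(z'')\cap D(z,z')&=\emptyset,\\
F(z')\cap D(x,z)&=\emptyset,& F(z)\cap D(x,z')&=\emptyset,\\
D(x,z)\cap D(x,z')&\subseteq H(x),& D(z,z')\cap D(z',z'')&\subseteq H(z').
\end{align*}
By \eqref{eq:s1} and \eqref{eq:s2}, each fails with probability at most
$\eta/\mu(Y)$. So we can fix $z_1,z_2,z_3$ for which all eighteen hold.

Let $(z,z')=(z_j,z_{j+1})$, with indices modulo $3$. The sets
$F(z)\cup D(x,z)$ and $F(z')\cup D(x,z')$ meet only inside
$H(x)\setminus(F(z)\cup F(z'))$, where $\omega[z]$ and $\omega'[z']$
agree. Hence some input $\theta_j$ agrees with $\omega[z]$ on the first
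set and with $\omega'[z']$ on the second. Since $z,z'\in Y$, at
$\theta_j$ we have $z_{j+1}<x\leq z_j$.

Now let $T_j=F(z_j)\cup F(z_{j+1})\cup D(z_j,z_{j+1})$. The conditions
give $T_j\cap T_{j+1}\subseteq F(z_{j+1})$, and there both $\theta_j$ and
$\theta_{j+1}$ equal $\omega_{z_{j+1}}$. So one input agrees with
$\theta_j$ on $T_j$ for all $j$. At that input $z_1<z_3<z_2<z_1$, which
contradicts transitivity and proves the claim.

Finally let $\theta$ witness $(x,\omega)\to(y,\omega')$. If
$z\in L(x,\theta)$ and $F(z)\cap D(x,y)=\emptyset$, then $z<x\leq y$ at
$\theta[z]$. Thus $\mu(L(x,\theta)\setminus L(y,\theta))\leq\eta$.
Applying the claim to $x$ and to $y$ gives the bound
$18\eta+\eta+18\eta\leq\beta$.
\end{proof}
The gluing of inputs in this proof is a version of the argument, due to
Wilson and used in~\cite{MT}, which shows that the cleric is transitive.

\subsubsection{Cuts}
\begin{definition}
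A {\bf cut} in a context is a function $\phi$ from positions to
$\{-3,\ldots,3\}$ such that
\begin{enumerate}
\item $x\leq_\omega y$ implies $\phi(x,\omega)\leq\phi(y,\omega)+1$;
\item $\phi(x,\cdot)$ depends only on a set $G_\phi(x)$ of at most $h$
  variables.
\end{enumerate}
A position is {\bf low} if $\phi\leq-2$ and {\bf high} if $\phi\geq2$. The
{\bf core} of $\phi$ is the set where $|\phi|\leq1$, and its {\bf margin}
is the set where $|\phi|\leq2$.
\end{definition}
We often use the first property in the form
\begin{equation}\label{eq:gap}
\phi(y,\omega)\geq\phi(x,\omega)+2\implies x<_\omega y.
\end{equation}

\begin{lemma}\label{lem:cut}
After a survey, let a panel and two sets $A^-,A^+$ of positions be given.
Suppose that $\mu(L(q))-\mu(L(p))>7\beta$ for all $p\in A^-$ and
$q\in A^+$, or that $\mu(U(p))-\mu(U(q))>7\beta$ for all such $p,q$. Then
there is a cut $\phi$ with $G_\phi=H$ that equals $-3$ on $A^-$ and $3$
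on $A^+$, and whose margin involves a set of measure at most $1/20$.
\end{lemma}
\begin{proof}
Let $\ell(p)$ be the least positive length of a walk along arrows from
$A^+$ to $p$, or $\infty$ if there is none. Then $\ell(x,\cdot)$ depends
only on $H(x)$, and $x\leq_\omega y$ implies
$\ell(y,\omega)\leq\ell(x,\omega)+1$. We have $\ell=1$ on $A^+$, and
$\ell\geq8$ on $A^-$ by Lemma~\ref{lem:panel}(a).

If $\ell$ never equals $8$, then all its finite values are smaller than
$8$. Let $\phi=3$ where $\ell$ is finite and $\phi=-3$ elsewhere. This is
a cut with an empty margin.

Otherwise let $\phi=\max(4-\ell,-3)$, whose margin is
$\{2\leq\ell\leq6\}$. Take a walk of length $8$ from some $a\in A^+$ to a
position $b$ with $\ell(b)=8$. Form a new panel $Z'$ from all the
alternatives involved in the margin, choosing each $p_z$ in the margin.
The values of $\ell$ rule out both $a\to p_z$ and $p_z\to b$. By
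Lemma~\ref{lem:panel}(b) and \eqref{eq:s1}, all of $Z'$ except a set of
measure at most $2\eta$ lies in $L(a)\setminus L(b)$, taken for the new
panel. By Lemma~\ref{lem:panel}(a) along the walk,
$\mu(Z')\leq2\eta+8\beta<1/20$.
\end{proof}

The next lemma sharpens a cut. The new cut again depends on at most $h$
variables per alternative, so the costs do not grow from stage to stage.

\begin{lemma}\label{lem:sharpen}
Let $\phi$ be a cut whose core involves at most $m$ alternatives. After
adaptively reading $O(d^8)$ variables, we reach a context with a cut
$\phi'$ that equals $-3$ where $\phi$ is low and $3$ where $\phi$ is high,
and whose margin involves at most $m/10$ alternatives.
\end{lemma}
\begin{proof}
Let $Q$ be the set of alternatives involved in the core. Call $z$
\emph{central} if $\phi(z,\omega)=0$ for some $\omega$ in the current
context. We repeat the following step, which is modeled on the proof of
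the sunflower lemma~\cite{ER}.
\begin{itemize}
\item If no alternative is central, stop with
  $\phi'=3\operatorname{sign}\phi$. This is a cut by \eqref{eq:gap}, and
  its margin is empty.
\item If a central $z$ has $G_\phi(z)=\emptyset$, then $\phi(z,\cdot)$ is
  identically $0$. Stop with $\phi'(x,\omega)=3$ if $z<_\omega x$, and
  $\phi'(x,\omega)=-3$ otherwise. This cut depends on $D(x,z)$, has an
  empty margin, and takes the required values by \eqref{eq:gap}.
\item Otherwise take a maximal family of central alternatives whose sets
  $G_\phi(z)$ are pairwise disjoint. If it has at least $2\lambda$
  members, leave the loop. If not, read the union of these sets and
  repeat.
\end{itemize}
By maximality, each reading removes a variable from $G_\phi(z)$ for every
central $z$. No new central alternatives appear. So there are at most $h$
readings, of at most $2\lambda h$ variables each.

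Suppose that we leave the loop, and let $Z_0$ consist of $2\lambda$
members of the family. Let $\mu$ be the average of the uniform measures on
$Z_0$ and on $Q$, and take a survey for $\mu$ and $G_\phi$. It reads at
most $\lambda$ variables, so at least half of the disjoint sets
$G_\phi(z)$, $z\in Z_0$, are untouched. Their owners are still central,
and form a panel $Z$ with $\phi(p_z)=0$ and $\mu(Z)\geq1/4$.

If $F(z)\cap G_\phi(x)=\emptyset$, then $\phi(x,\omega[z])=\phi(x,\omega)$
and $\phi(z,\omega[z])=0$. By \eqref{eq:s1} and \eqref{eq:gap}, every high
$p$ has $\mu(L(p))\geq1/4-\eta$ and every low $p$ has $\mu(L(p))\leq\eta$.
Lemma~\ref{lem:cut}, applied to the low and the high positions, gives
$\phi'$. Its margin lies in the core of $\phi$. It therefore involves a
subset of $Q$ of measure at most $1/20$, and such a subset has at most
$|Q|/10$ elements. We have read at most $2\lambda h^2+\lambda=O(d^8)$
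variables.
\end{proof}

\subsubsection{Intervals}
For two cuts in a context, write $\phi\prec\psi$ if every position is high
for $\phi$ or low for $\psi$. We then call $(\phi,\psi)$ an
\emph{interval}. Its \emph{members} are the positions that are neither low
for $\phi$ nor high for $\psi$. If $\phi\prec\xi\prec\psi$, then the members
of $(\phi,\xi)$ and of $(\xi,\psi)$ are members of $(\phi,\psi)$. An interval
is \emph{settled} if $x=_\omega y$ whenever $(x,\omega)$ and $(y,\omega)$ are
both members.

\begin{lemma}\label{lem:divide}
Suppose that the members of $(\phi,\psi)$ involve at most $m$
alternatives, and that each of the two margins involves at most $m/10$.
After reading at most $\lambda$ variables, we reach a context with a chain
of cuts $\phi=\phi_0\prec\phi_1\prec\cdots\prec\phi_t=\psi$ such that:
\begin{enumerate}
\item each margin involves at most $m/10$ alternatives;
\item each interval $(\phi_j,\phi_{j+1})$ is settled, or its members
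  involve at most $m/2$ alternatives;
\item for each $x$, all the new functions $\phi_j(x,\cdot)$ depend on one
  set of at most $h$ variables.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that there are members. Let $\mu$ be uniform on the
alternatives that they involve, and take a survey for $\mu$ and
$G=G_\phi\cup G_\psi$. Starting from $\phi\prec\psi$, we insert cuts that
depend only on the sets $H(x)$. Thus $F(x)$ determines the value at $x$ of
every cut in the chain.

Consider consecutive cuts $\chi\prec\chi'$. Call a position \emph{deep} if
$\chi=3$ and $\chi'=-3$. Every member of $(\chi,\chi')$ is deep or lies in
one of the two margins. If the deep positions involve a set of measure at
most $1/4$, then the members involve at most $m/4+m/5\leq m/2$
alternatives, and this interval is finished.

Otherwise there is a panel $Z$ of deep positions with $\mu(Z)>1/4$. For
$z\in Z$ and any $\omega$, the position $(z,\omega[z])$ is deep. Applying
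\eqref{eq:s1} with $T=F(x)$, and then \eqref{eq:gap}, we get for
$p=(x,\omega)$ that
\begin{equation}\label{eq:ends}
\begin{aligned}
p\text{ is not high for }\chi&\implies\mu(Z\setminus U(p))\leq\eta,\\
p\text{ is not low for }\chi'&\implies\mu(Z\setminus L(p))\leq\eta.
\end{aligned}
\end{equation}

\medskip\noindent
\emph{Case 1: there are deep $p,q$ such that $L(q)\setminus L(p)$ or
$U(p)\setminus U(q)$ has measure greater than $8\beta$.}
Restrict the panel to that set. Let $A^-$ consist of $p$ and the positions
that are not high for $\chi$. Let $A^+$ consist of $q$ and the positions
that are not low for $\chi'$. By \eqref{eq:ends}, and since
$8\beta-2\eta>7\beta$, Lemma~\ref{lem:cut} applies. The resulting cut $\xi$
satisfies $\chi\prec\xi\prec\chi'$. Its margin consists of members of
$(\chi,\chi')$, and so involves at most $m/20$ alternatives. We insert
$\xi$ and treat the two new intervals in turn. One has lost the member $q$
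and the other the member $p$, so this case occurs only finitely often.

\medskip\noindent
\emph{Case 2: there are no such $p,q$.}
We will enclose the deep positions in a settled interval. First we show
that
\begin{equation}\label{eq:deep}
\mu(L(q))\leq17\beta\quad\text{and}\quad\mu(U(q))\leq17\beta
\qquad\text{for every deep }q.
\end{equation}
Let $q=(x,\omega)$, and suppose that $Y=L(q)$ has measure greater than
$17\beta$. Draw $z,z'$ independently from $\mu$ conditioned on $Y$. Since
$(z,\omega[z])$ is deep, the event $z'\notin L(z,\omega[z])$ has probability
at most $8\beta/\mu(Y)$. The same holds with $z$ and $z'$ exchanged. The
event $F(z)\cap F(z')\neq\emptyset$ has probability at most $\eta/\mu(Y)$. So
for some $z,z'$ none of the three events occurs. Then
$\omega[z][z']=\omega[z'][z]$, and at this input both $z'<z$ and $z<z'$, a
contradiction. The argument for $U$ is symmetric.

Next we show that for every position $p=(x,\omega)$,
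\begin{equation}\label{eq:jump}
\begin{aligned}
\mu(L(p))>\eta&\implies\mu(Z\setminus L(p))\leq19\beta,\\
\mu(U(p))>\eta&\implies\mu(Z\setminus U(p))\leq19\beta.
\end{aligned}
\end{equation}
If $\mu(L(p))>\eta$, pick $z\in L(p)$ with $F(z)\cap H(x)=\emptyset$, and
put $\theta=\omega[z]$. Then $(z,\theta)$ is deep and $z<_\theta x$. If
$z'\in Z\setminus U(z,\theta)$ and $F(z')\cap D(x,z)=\emptyset$, then
$z'\leq z<x$ at $\theta[z']$. By \eqref{eq:deep} and \eqref{eq:s1},
$\mu(Z\setminus L(x,\theta))\leq17\beta+\eta$. Since $(x,\theta)\to p$,
Lemma~\ref{lem:panel}(a) gives the first implication. The second is
symmetric.

Let $A^+=\{p:\mu(L(p))>\eta\}$ and $A^-=\{p:\mu(U(p))>\eta\}$. We have
$\mu(Z)>1/4>62\beta$. So by \eqref{eq:jump} the two sets are disjoint, and
by \eqref{eq:deep} and \eqref{eq:jump} neither contains a deep position. By
\eqref{eq:jump} and Lemma~\ref{lem:panel}(a), no arrow leaves $A^+$ and no
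arrow enters $A^-$. In particular, whether $(x,\omega)$ lies in either set
depends only on $x$ and the variables in $H(x)$.

Let $\xi$ equal $-3$ on $A^-$ and $3$ elsewhere, and let $\xi'$ equal $3$ on
$A^+$ and $-3$ elsewhere. These are cuts with empty margins, and
$\chi\prec\xi\prec\xi'\prec\chi'$ by \eqref{eq:ends} and disjointness. We
insert both. The members of $(\chi,\xi)$ and of $(\xi',\chi')$ are members
of $(\chi,\chi')$ that are not deep, so they involve at most $m/5$
alternatives.

Finally, let $(x,\omega)$ and $(y,\omega)$ be members of $(\xi,\xi')$. Their
four sets $L$ and $U$ have measure at most $\eta$ each. Some $z\in Z$ avoids
all four and has $F(z)\cap D(x,y)=\emptyset$. At $\omega[z]$ both $x$ and $y$
are tied with $z$, and hence $x=_\omega y$. So $(\xi,\xi')$ is settled, and
all three new intervals are finished.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:score}}
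Let $m_j=k/2^j$. For each input $\omega$ and each stage $j$ we construct a
chain of cuts that starts with the constant $3$ and ends with the constant
$-3$. Each cut carries a context containing $\omega$. So does each interval
between consecutive cuts, and the context of an interval is contained in
those of its two ends. We maintain the following, each statement being made
in the context of the object concerned.
\begin{itemize}
\item The core of each cut involves at most $m_j$ alternatives.
\item Each interval is settled, or its members involve at most $m_j$
  alternatives.
\end{itemize}
At stage $0$ the chain consists of the two constants, in the context
$\Omega$.

Fix once and for all the choices made in Lemmas~\ref{lem:sharpen}
and~\ref{lem:divide}, as functions of their data. To pass to stage $j+1$,
first apply Lemma~\ref{lem:sharpen} to each cut in its own context, reading
values from $\omega$. Add the variables read to the contexts of the adjacent
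intervals. Low positions stay low and high positions stay high. Hence the
relations $\prec$ persist, intervals only lose members, and settled intervals
stay settled. Every margin now involves at most $m_j/10$ alternatives. Next
apply Lemma~\ref{lem:divide}, with $m=m_j$, to each interval that is not
settled. The new cuts and intervals take the context reached in that lemma.
The two statements then hold for stage $j+1$.

Call the intervals obtained from an interval its children. A settled interval
has one child. The \emph{address} of an interval is the sequence of its and
its ancestors' places among their siblings, starting from stage $1$. The
order of the intervals in the chain is the lexicographic order of their
addresses.

Follow a position $(x,\omega)$ along the chain of $\omega$. After the first
cut for which it is not high, it is low for all later cuts. It is therefore a
member of one or two intervals, and of exactly one if it lies in no core. At
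stage $J=\lfloor\log_2k\rfloor+1$ we have $m_J<1$. So all cores are empty, and
every interval with a member is settled. Let $\kappa_x(\omega)$ be the address
of the interval of $(x,\omega)$ at this stage.

If $\kappa_x(\omega)=\kappa_y(\omega)$ then $x=_\omega y$, because the interval
is settled. If $\kappa_x(\omega)<\kappa_y(\omega)$, consider the cut at the
upper end of the interval of $x$. For this cut $(x,\omega)$ is low and
$(y,\omega)$ is high, so $x<_\omega y$. Thus the addresses represent the order.
There are finitely many of them, and we may replace them by real numbers.

The decision tree for $x$ keeps track of the at most two intervals of which
$(x,\omega)$ is a member, with their cuts, contexts and addresses. A member of
a child is a member of its parent, so only the children of these intervals are
needed at the next stage. To find the children of one interval, the tree
sharpens its two ends and takes one survey, reading $O(d^8)$ variables. To
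evaluate all the resulting cuts at $(x,\omega)$ it reads at most $3h$ more.
Over $J$ stages it reads $O(d^8\log k)$ variables. \qed

\subsection{Scores $\implies$ Hierarchy}
A map $u:S\to\R^V$ defines a configuration $\bR(u)$, in which voter $i$ ranks
the alternatives by the utilities $u_i$. Theorem~\ref{thm:score} will give
scores in terms of utilities. We have to remove the dependence on their
numerical values, and this is where dictators arise.

An \emph{array} consists of a label and finitely many real entries, each
belonging to a voter. The label determines how the entries are indexed and to
whom they belong. Let $K=(K_i)_{i\in V}$ be finite subsets of $\R$. Let
$\Gamma_K$ be the group of tuples $(\gamma_i)_{i\in V}$ of increasing
bijections of $\R$ such that $\gamma_i$ fixes each point of $K_i$. It acts on
arrays, with $\gamma_i$ applied to the entries of voter $i$. A hierarchy on a
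finite set of orbits is defined as in Definition~\ref{def:hier}. The proxy of
an orbit, for the dictator $i$, is now the index of an entry of $i$, and the
dictator compares the values of these entries.

The next lemma belongs to a known family of results on invariant orders;
compare~\cite{FG,Ram,BKL}. We derive the form that we need from Wilson's
theorem.

\begin{lemma}\label{lem:canon}
Let $X$ be a finite union of $\Gamma_K$-orbits of arrays. Every
$\Gamma_K$-invariant weak order $\preceq$ on $X$ is given by a hierarchy on the
orbits.
\end{lemma}
\begin{proof}
The \emph{dimension} of an orbit $O$ is the number $n$ of pairs $(i,t)$ such
that $t\notin K_i$ is a value of an entry of voter $i$, in any one array of
$O$. These values identify $O$ with an open convex subset of $\R^n$.

If $a$ and $b$ lie in an open box contained in $O$, then the orbit of the pair
$(a,b)$ is determined by the vector of signs of $b-a$. So the relation between
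$a$ and $b$ is a function of this vector, and the function is the same for all
boxes. By subdividing the segment from $a$ to $b$ and using transitivity, we
see that this function gives the relation for all $a,b\in O$. Regard the $n$
coordinates as voters and three points in a box as alternatives. We obtain an
SWF that satisfies IIA and ties a pair when all voters do. By
Theorem~\ref{thm:wilson}, or trivially if $n\leq1$, one of two things holds.
Either all of $O$ is tied, or there is an entry $\pi$ of some voter $i$, with
value outside $K_i$, whose strict comparisons are always followed or always
reversed on $O$.

We use induction on the largest dimension and, for a given largest dimension,
on the number of orbits. If each orbit is tied, a cleric followed by null
hierarchies gives $\preceq$. Otherwise take $O$, $i$ and $\pi$ as above. Assume
that $\pi$ is followed; the reversed case is symmetric. The values of $\pi$ on
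$O$ fill a component $I$ of $\R\setminus K_i$. For $b\in X$ let
\[
\tau(b)=\sup\{\pi(a):a\in O,\ a\preceq b\}\in[\inf I,\sup I],
\]
where the supremum of the empty set is $\inf I$. Then $\tau=\pi$ on $O$, and
$\tau(\gamma b)=\gamma_i(\tau(b))$ for $\gamma\in\Gamma_K$. Also $\tau$ is
monotone, so if $\tau(b)<\tau(b')$ then $b$ is strictly below $b'$.

The sets $\{\tau=\inf I\}$, $\{\tau\in I\}$ and $\{\tau=\sup I\}$ are unions of
orbits, ranked strictly in this order. If two of them are nonempty, they form
the classes of a cleric, and we apply the induction hypothesis to each.

Otherwise $\tau\in I$ everywhere. The number $\tau(b)$ is fixed by every
$\gamma$ that fixes $b$, so it is the value of an entry of voter $i$ in $b$. By
equivariance, the same entry works throughout the orbit of $b$. We make $i$ the
dictator, with these entries as proxies. To resolve the ties, fix $t\in I$ and
add $t$ to $K_i$. Each orbit meets $\{\tau=t\}$ in exactly one orbit of the
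smaller group, of dimension one less. The induction hypothesis gives a
hierarchy on $\{\tau=t\}$, which we regard as a hierarchy on the original
orbits. Any pair with $\tau(b)=\tau(b')$ is moved into $\{\tau=t\}$ by an
element of $\Gamma_K$. This changes neither its relation under $\preceq$ nor
the verdict of that hierarchy. So the dictator defers to it.
\end{proof}

To obtain invariance we use Ramsey's theorem, as Moran, Snir and
Manber~\cite{MSM} did for decision trees. We need its product
form~\cite[Section 5.1]{GRS}: for all $N,s,t,c$ there is an $M$ such that, for
every $c$-coloring of the $N$-tuples of $s$-subsets of $[M]=\{1,\ldots,M\}$,
there are $t$-sets $\Lambda_1,\ldots,\Lambda_N\subseteq[M]$ for which all tuples
$(A_1,\ldots,A_N)$ with $A_i\subseteq\Lambda_i$ have the same color.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be large. Apply Theorem~\ref{thm:score} to the orders $f(\bR(u))$, with
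one variable $u(a)\in[M]^V$ for each alternative $a$, and with $d=r+2$. We get
scores $\kappa_x$ and decision trees of depth at most $C(r+2)^8\log k$, none of
which reads a variable twice.

The \emph{record} of a pair $(u,u')$ consists, for all $x$ and $y$, of the list
of alternatives that the tree for $x$ reads on $u$, and of the comparison
between $\kappa_x(u)$ and $\kappa_y(u')$. Consider a tuple $(A_1,\ldots,A_N)$ of
$2k$-subsets of $[M]$. Encode each pair $(u,u')$ whose values for voter $i$ lie
in $A_i$ by the ranks of these values in $A_i$. Color the tuple by the map from
encodings to records. The number of colors does not depend on $M$. So there are
sets $\Lambda_i$ of size $5k$ on which the color is constant.

Let $\Lambda_i'$ be the lowest $3k$ elements of $\Lambda_i$. The \emph{order
type} of several utility maps is the outcome of all comparisons between their
values that belong to the same voter. For a pair with values in the sets
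$\Lambda'_i$, we can pad the values of each voter to a $2k$-set with elements of
$\Lambda_i\setminus\Lambda_i'$. The encoding, and hence the record, then depends
only on the order type.

Any three real utility maps have a copy of the same order type with values in
the sets $\Lambda_i'$. For real $u,u'$, define the list of $(x,u)$ and the
relation $(x,u)\preceq(y,u')$ from the record of a copy of $(u,u')$. Then
$\preceq$ is a weak order, it is invariant under $\Gamma_K$ with all $K_i$
empty, and
\[
(x,u)\preceq(y,u)\iff x\leq_{f(\bR(u))}y.
\]

The list of $(x,u)$ depends only on $x$ and $\bR(u)$. Suppose that $\bR'$ agrees
with $\bR$ on the first $j$ alternatives listed for $x$ in $\bR$. The two
configurations then have real utilities that are equal on these alternatives.
On a joint copy of these utilities the tree makes the same first $j$ steps, and
so also the same next step. The lists therefore come from a filing procedure.

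Associate with $(x,u)$ the array whose label is $x$ together with its list, and
whose entries are the $u_i(a)$ for $i\in V$ and $a$ in the list. If $(x,u)$ and
$(x,u')$ have the same array, then the tree gives the same score on their
copies, so they are tied. Hence $\preceq$ is an invariant weak order on these
arrays. Their orbits are exactly the possible files, and Lemma~\ref{lem:canon}
provides the hierarchy.
\end{proof}

\subsection{Pareto Conditions $\implies$ Common Benchmarks}
Let $f$ be $r$-independent, with $k\geq6r+7$. We transfer a comparison from one
pair to another by making the second pair a copy of the first. Under IIA this is
the classical argument for welfarism; see~\cite{DG}. Here we must choose pairs
that do not see each other. Call $\{x,y\}$ and $\{v,w\}$ \emph{separated} if they
are disjoint, $v,w\notin E(x,y)$, and $x,y\notin E(v,w)$.

\begin{lemma}\label{lem:sep}
There is a pair $\{x_0,y_0\}$ such that every set $W$ of at most $r+2$
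alternatives is disjoint from some pair separated from $\{x_0,y_0\}$.
\end{lemma}
\begin{proof}
Two random disjoint pairs fail to be separated with probability at most
$4r/(k-2)$. Fix the first pair $\{x_0,y_0\}$ so that this bound holds for the
random second pair. The second pair meets $W$ with probability at most
$2(r+2)/(k-2)$. The sum of the two bounds is less than $1$.
\end{proof}

Let $B=E(x_0,y_0)$. For $u:S\to\R^V$ and $s,t\in\R^V$, let $g^{vw}_u(s,t)$ be the
social relation between $v$ and $w$ after $u(v)$ is replaced by $s$ and $u(w)$
by $t$. Write $g_u$ for $g_u^{x_0y_0}$. Then $g_u(s,t)$ depends only on the order
type of $s$, $t$ and $u|_B$.

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
A graded SWF ranks a pair using only that pair and the benchmarks. If all voters
tie the pair, then the two grades coincide and no dictator separates them. This
proves one direction.

Conversely, let $f$ be $r$-independent and satisfy Pareto indifference. Let
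$\{v,w\}$ be separated from $\{x_0,y_0\}$. Placing both $x_0$ and $v$ at $s$, and
both $y_0$ and $w$ at $t$, shows that $g^{vw}_u=g_u$. Given any pair $\{x,y\}$,
use Lemma~\ref{lem:sep} to choose such $v,w$ outside $\{x,y\}\cup E(x,y)$. Moving
$v$ to $u(x)$ and $w$ to $u(y)$ does not change the relation between $x$ and $y$,
and makes it equal to the relation between $v$ and $w$. Therefore
\begin{equation}\label{eq:g}
\text{the relation between $x$ and $y$ in $f(\bR(u))$ is }g_u(u(x),u(y)).
\end{equation}

Fix a restriction of the configuration to $B$, and utilities $u|_B$ that represent
it. Let $K_i=u_i(B)$. Any three points of $\R^V$ can be assigned to three
alternatives outside $B$. So by \eqref{eq:g}, $g_u$ is a weak order on $\R^V$. It
is $\Gamma_K$-invariant, and the orbits are the grades with the given restriction.
Lemma~\ref{lem:canon} gives a hierarchy on these grades. Each voter has only one
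entry, so every alternative is its own proxy. Every configuration with the given
restriction has utilities that extend $u|_B$, and is thus ranked by this
hierarchy. Grades with different restrictions to $B$ never occur together, so we
may join the resulting hierarchies by a cleric in any order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wpp}]
Write $s\pm\varepsilon$ for $s$ with a small $\varepsilon>0$ added to or subtracted
from each coordinate. Call $(s,t)$ \emph{free} for $u$ if, for each $i$, the numbers
$s_i$ and $t_i$ are distinct and lie outside $u_i(S)$.

Let $(s,t)$ be free, and let $\{v,w\}$ be separated from $\{x_0,y_0\}$. Place
$x_0,y_0,v,w$ at $s$, $t$, $s-\varepsilon$, $t+\varepsilon$. If $x_0\leq y_0$
socially, then $v<w$ by WPP. By freeness, $g_u^{vw}(s,t)$ is then ``$<$''. With the
opposite shifts, $x_0\geq y_0$ implies that it is ``$>$''. Hence $g_u^{vw}$ and
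$g_u$ agree on free pairs.

Now let $x,y$ satisfy the condition in the theorem, and choose such $v,w$ outside
$\{x,y\}\cup E(x,y)$. If $x\leq y$ socially, move $v$ and $w$ to the free pair
$(u(x)-\varepsilon,u(y)+\varepsilon)$. Then $v<w$, so $g_u$ is ``$<$'' on this pair.
By the condition on $x,y$, the shifts do not change the order type of $u(x)$, $u(y)$
and $u|_B$. So $g_u(u(x),u(y))$ is ``$<$''. The case $x\geq y$ is symmetric. Thus
\eqref{eq:g} holds for such $x,y$, and the relation is strict.

Fix $u|_B$ and $K$ as in the previous proof, and let $X=\prod_i(\R\setminus K_i)$.
For distinct $s,t\in X$, let voter $i$ compare them by $s_i$ and $t_i$, breaking a
tie by the lexicographic order of the vectors $s$ and $t$. Together with the places
of $s$ and $t$ relative to $K$, this gives an order type, and we rank $s$ and $t$ by
the value of $g_u$ on it. For any three points these order types are realized
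simultaneously by three alternatives outside $B$. So by \eqref{eq:g} we have defined
a linear order on $X$, and it is $\Gamma_K$-invariant.

Apply Lemma~\ref{lem:canon}, and merge the initial clerical steps into one cleric.
The hierarchy on each class is then null or dictatorial. Each orbit contains points
$s$ and $s+\varepsilon$, and WPP ranks the second strictly higher. So each class has
a dictator who is followed directly. We join the clerics for the different
restrictions to $B$ as before, and assign the remaining grades arbitrarily.
\end{proof}

\section{The Size of the Files}
Under IIA files of size two suffice. Under the assumptions of
Theorem~\ref{thm:pi}, size $r+1$ suffices. In general the logarithm in
Theorem~\ref{thm:main} is needed, even in the presence of WPP. The example uses the
familiar orders obtained by flipping the nodes of a tree.

\begin{theorem}\label{thm:lower}
For $k=2^m$ there is a $2$-independent SWF with two voters that satisfies WPP and is
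not hierarchical with files of size less than $m$.
\end{theorem}
\begin{proof}
Let the alternatives be the leaves of a complete binary tree of depth $m$. For an
internal node $v$, let $a_v$ be the last leaf of its left subtree and $b_v$ the first
leaf of its right subtree. The leaves $b_v$ are distinct. Place the left subtree of
$v$ below the right subtree if voter $2$ has $a_v\leq b_v$, and above it otherwise.
This defines a linear order on $S$. Let $f$ follow the strict preferences of voter
$1$ and break ties by this order. Then $f$ satisfies WPP. It is $2$-independent,
since a pair needs only $a_v$ and $b_v$ for its lowest common ancestor $v$.

Take any representation of $f$ as a hierarchy, and consider the configuration in
which both voters tie everything. Let $x$ and $y$ lie in the left and right subtrees
of $v$. If voter $2$ moves $b_v$ strictly to the bottom, the ranking of $x$ and $y$
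is reversed. So one of their two files lists $b_v$, since otherwise neither the files
nor the verdict on them would change. This holds for all such $x$ and $y$. Hence in
one of the two subtrees every file lists $b_v$. Starting at the root and always
descending into such a subtree, we reach a leaf whose file lists $m$ different
alternatives.
\end{proof}

With one binary variable at each node, the same argument shows that depth $\log_2k$
is needed in Theorem~\ref{thm:score} already for $d=1$. We do not know the best
exponent of $d$ in that theorem, or of $r$ in Theorem~\ref{thm:main}.

\end{document}
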